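\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Scale-free emergence of the blended dynamics\\
under edge-wise funnel coupling of random agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge-wise funnel coupling makes a heterogeneous network follow its blended
dynamics, the average of the node dynamics. The known error bound grows with
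the diameter of the graph, so choosing the funnel for a desired accuracy still
takes global information. We study when this dependence can be removed for
Lipschitz agents with independent random weights. If the expected blended
dynamics is contractive in a block-diagonal metric that matches the funnels,
then funnels of small width $\psi$ give, with high probability, an ultimate
root mean square error of order $\psi^{1/3}+N^{-1/2}$ on every connected
undirected graph with a large number $N$ of nodes. Individual agents may be
unstable and may have internal dynamics. The order is sharp, and the result
fails for every symmetric diffusive coupling with bounded gains. For
time-invariant agents without internal dynamics, confined to a compact convex
set, we also find an exact formula for the worst-case time and population
averages over all large graphs and narrow time-varying funnels. It shows that
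a set attracts all these networks on average if, and only if, the blended
dynamics has approximate Lyapunov functions that are convex and additive over
the separately coupled blocks of the output.
\end{abstract}

\section{Introduction}

Strongly coupled heterogeneous agents behave like a single system, the
\emph{blended dynamics}, whose vector field is the average of theirs
\cite{kim,panteley,leeshim}. Two features make this useful for design
\cite{chapter}. Only the average has to be stable, so unstable agents are
tolerated. Also, the average of many random agents is nearly deterministic, so
a large population is robust to variations of its members \cite{kim}. With
linear coupling, however, the required gain depends on the size and the
structure of the network.

Funnel coupling was introduced to remove this dependence. Its node-wise form
\cite{nodewise} changes the emergent behavior. The edge-wise form of Lee,
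Berger, Trenn, and Shim \cite{edgewise} keeps the blended dynamics, and holds
the output difference across every edge below a prescribed width $\psi$. Yet
one global quantity remains. The error estimate in \cite[Sec.~3]{edgewise} is a
function of $d_\cG\psi$, where $d_\cG$ is the diameter of the graph. For a
fixed funnel it says nothing about a long chain or a large grid, although a
large population is where averaging should work best. Letting $\psi(t)$ tend
to zero avoids this only asymptotically, and requires measurements of
unlimited precision.

This paper asks when one funnel of positive width produces the blended
dynamics in all large networks. We call such emergence \emph{scale-free}. The
agents must be mixed for this to be possible, and we assume that they are
drawn independently. The results are as follows.
\begin{itemize}
\item For Lipschitz agents whose expected blended dynamics is contractive in a
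block-diagonal metric, the root mean square error is, with high probability,
ultimately of order $\psi^{1/3}+N^{-1/2}$ once this quantity is small. No
property of the graph enters the bound. For a single output block without
internal dynamics, the largest error is of order at most
$(\psi\ln^2N)^{1/3}+N^{-1/2}$, again once this is small.
\item The exponent $1/3$ cannot be improved. Under the same assumptions, a
symmetric diffusive coupling with bounded gains can make a large network
diverge. Thus the funnel achieves something that no choice of a linear gain
does.
\item Stability of the blended dynamics alone is not enough. For time-invariant
agents without internal dynamics on a compact convex set, we determine exactly
the worst-case averages of large networks with narrow funnels. This gives a
necessary and sufficient condition for scale-free attraction on average, in
terms of convex Lyapunov functions. An example shows that one funnel on the
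norm of the output difference can succeed where componentwise funnels fail.
\end{itemize}
Section~\ref{sec:model} describes the agents and the coupling.
Section~\ref{sec:main} contains the two main theorems.
Section~\ref{sec:ex} gives the examples, including those that prove sharpness,
and Section~\ref{sec:con} concludes. A graph theoretical lemma and the
construction of worst-case networks are in the Appendix.

The analyses in \cite{kim,panteley,leeshim,edgewise} first show that all
outputs are close to one another, and then study their mean. The first step is
not available here. We use the funnel only to make the outputs vary slowly
along the graph, and show that heterogeneity averages out against all slowly
varying profiles at once. The word scale-free is borrowed from work such as
\cite{stoorvogel}, which bounds local disagreement and does not concern
emergent behavior. Several ideas come from other fields. The reduction of a
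graph to a chain, and the resulting exponent, have a counterpart in graph
denoising \cite{padilla}, and our averaging lemma uses Lindley's queueing
recursion \cite{lindley}. Growth driven by rare regions is familiar from the
parabolic Anderson model \cite{gartner}. Convex invariant regions and sums of
convex Lyapunov functions are classical tools for reaction--diffusion
equations \cite{chueh,morgan}. Without the convexity constraint, the duality
in Theorem~\ref{thm:exact} is the one known for time averages of a single
differential equation \cite{tobasco}. Our construction uses Strassen's theorem
\cite{strassen} and the principle of the counterflow heat exchanger
\cite{mishchenko}.

\section{Edge-wise funnel coupling of random agents}\label{sec:model}

Consider the agents
\begin{equation}\label{eq:agent}
\dot y_i=\sum_{k=1}^K\theta_i^kF_k(t,y_i,z_i^k)+u_i,\qquad
\dot z_i^k=Z_k(t,z_i^k,y_i),\qquad i\in\cN=\{1,\dots,N\},
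\end{equation}
for $t\ge0$, with output $y_i\in\R^m$, coupling input $u_i$, and internal
states $z_i^k\in\R^{n_k}$, where $n_k=0$ is allowed. We write $f_i$ for the sum
in \eqref{eq:agent} and $|\cdot|$ for the Euclidean norm. A known invertible
gain matrix in front of $u_i$ can be cancelled as in \cite{edgewise}, and is
omitted.

\begin{assumption}[Open loop dynamics]\label{as:open}
The functions $F_k$ and $Z_k$ are measurable in $t$, globally Lipschitz in the
state uniformly in $t$, and bounded in $t$ at the zero state.
\end{assumption}

\begin{assumption}[Population and graph]\label{as:pop}
The weights $\theta_i\in[0,1]^K$ are independent and identically distributed,
and their mean $\bar\theta$ has positive entries. The graph $\cG=(\cN,\cE)$ is
undirected and connected, and does not depend on the weights.
\end{assumption}

If $\theta_i$ is a random standard basis vector, each agent is one of $K$
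arbitrary types. General weights describe bounded random parameters that enter
affinely, such as the conductances of a neuron model. The reference behavior is
the \emph{expected blended dynamics}
\begin{equation}\label{eq:blend}
\dot s=\sum_{k=1}^K\bar\theta^kF_k(t,s,\hat z^k),\qquad
\dot{\hat z}^k=Z_k(t,\hat z^k,s),
\end{equation}
which is known before the agents are drawn.

Split the output into blocks, $y=(y^1,\dots,y^b)$ with $y^p\in\R^{m_p}$. With
$\nu_{ij}=y_j-y_i$ and $\cN_i$ the set of neighbors of $i$, the coupling law is
\begin{equation}\label{eq:law}
u_i=\sum_{j\in\cN_i}u_{ij},\qquad
u_{ij}^p=\mu\Big(\frac{|\nu_{ij}^p|}{\psi_{ij}^p(t)}\Big)
\frac{\nu_{ij}^p}{|\nu_{ij}^p|},\qquad p=1,\dots,b,
\end{equation}
where $u_{ij}^p=0$ if $\nu_{ij}^p=0$. For $b=m$ this is the componentwise law
of \cite{edgewise} with an odd increasing coupling function. For $b=1$ each
edge has one funnel, on the norm of the difference.

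\begin{assumption}[Design functions]\label{as:design}
The performance functions $\psi_{ij}^p=\psi_{ji}^p$ are positive, bounded, and
$C^1$ with bounded derivatives. The coupling function
$\mu:[0,1)\to[0,\infty)$ is $C^1$ and strictly increasing, $\mu(0)=0$, and
$\Phi(x):=\int_0^x\mu$ tends to infinity as $x\to1$.
\end{assumption}

The choices $x/(1-x)$ and $\tan(\pi x/2)$ used in \cite{edgewise} are covered.
The \emph{width} of a network is the supremum of $\psi_{ij}^p(t)$ over all
edges, blocks, and times. Initial values are \emph{admissible} if
$|\nu_{ij}^p(0)|<\psi_{ij}^p(0)$ for all edges and blocks.

We can write $u_{ij}^p=\kappa_{ij}^p\nu_{ij}^p$ with gains
$\kappa_{ij}^p=\kappa_{ji}^p\ge0$. Hence, if $V(y)=\sum_pV^p(y^p)$ with convex
$C^1$ functions $V^p$, then
\begin{equation}\label{eq:diss}
\sum_i\nabla V(y_i)\cdot u_i
=-\sum_{\{i,j\}\in\cE}\sum_p\kappa_{ij}^p
\big(\nabla V^p(y_j^p)-\nabla V^p(y_i^p)\big)\cdot\nu_{ij}^p\le0 .
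\end{equation}
Taking $V=|y|^2/2$ gives the first of the following relations. The second
follows by distinguishing whether $|\nu_{ij}^p|\le\psi_{ij}^p/2$:
\begin{equation}\label{eq:virial}
\frac{d}{dt}\sum_i\frac{|y_i|^2}2
=\sum_iy_i\cdot f_i-\sum_{\{i,j\},p}|\nu_{ij}^p||u_{ij}^p|,
\qquad
|u_{ij}^p|\le\mu(\tfrac12)+\frac{2|\nu_{ij}^p||u_{ij}^p|}{\psi_{ij}^p}.
\end{equation}

For $b=m$ the next lemma is contained in \cite[Thm.~1]{edgewise}. A barrier
argument covers all block sizes.

\begin{lemma}[Evolution inside funnel]\label{lem:funnel}
Under Assumptions \ref{as:open}--\ref{as:design}, the solution of
\eqref{eq:agent}, \eqref{eq:law} from admissible initial values exists for all
$t\ge0$, and $|\nu_{ij}^p(t)|<\psi_{ij}^p(t)$ for all edges and blocks.
\end{lemma}

\begin{proof}
Inside the funnels the vector field is locally Lipschitz. Suppose that the
maximal solution ends at a finite time $\omega$. By \eqref{eq:virial} and
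Gronwall's inequality, all states are bounded on $[0,\omega)$. Then
\eqref{eq:virial} also shows that each $u_{ij}^p$ is integrable there. Let
$B=\sum_{\{i,j\},p}\psi_{ij}^p\Phi(|\nu_{ij}^p|/\psi_{ij}^p)$. Since
$\nabla_{y_i}B=-u_i$ and $|\Phi(x)-x\mu(x)|\le\mu(x)$,
\[
\dot B\le-\sum_iu_i\cdot(f_i+u_i)+\sum_{\{i,j\},p}|\dot\psi_{ij}^p||u_{ij}^p|
\le\frac14\sum_i|f_i|^2+\sum_{\{i,j\},p}|\dot\psi_{ij}^p||u_{ij}^p| .
\]
So $B$ is bounded, and the ratios $|\nu_{ij}^p|/\psi_{ij}^p$ stay away from
one. This contradicts maximality.
\end{proof}

\section{Blended dynamics as scale-free emergent behavior}\label{sec:main}

\subsection{Contractive blended dynamics}

We write $|e|_P^2=e^\top Pe$.

\begin{assumption}[Block-diagonal contraction]\label{as:contr}
There are $\lambda>0$ and positive definite matrices
$P=\operatorname{diag}(P^1,\dots,P^b)$, with $P^p\in\R^{m_p\times m_p}$, and
$P_1,\dots,P_K$ such that, for all values of the arguments,
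\begin{multline*}
\sum_k\bar\theta^k\Big[e^\top P\big(F_k(t,s+e,z^k+\zeta^k)-F_k(t,s,z^k)\big)\\
+(\zeta^k)^\top P_k\big(Z_k(t,z^k+\zeta^k,s+e)-Z_k(t,z^k,s)\big)\Big]
\le-\lambda\Big(|e|_P^2+\sum_k\bar\theta^k|\zeta^k|_{P_k}^2\Big).
\end{multline*}
\end{assumption}

This is a condition on \eqref{eq:blend}, and individual agents may be
unstable. If $b=1$ and there are no internal states, it is contraction in an
arbitrary constant metric, the usual hypothesis of the blended dynamics
theorem \cite[Thm.~1]{chapter}.

Under Assumptions \ref{as:open} and \ref{as:contr}, all solutions of
\eqref{eq:blend} are bounded. Fix one, and for $r\ge2$ measure the error by
\[
\Delta_r(t)=\bigg(\frac1N\sum_{i}\Big(|y_i-s|^2
+\sum_k\theta_i^k|z_i^k-\hat z^k|^2\Big)^{r/2}\bigg)^{1/r}.
\]

\begin{theorem}[Scale-free emergent behavior]\label{thm:rate}
Let Assumptions \ref{as:open}--\ref{as:contr} hold. There are constants
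$C,\eps_0>0$, depending only on the data in Assumptions \ref{as:open} and
\ref{as:contr} and on the chosen solution of \eqref{eq:blend}, with the
following property. Let $r=2$, or let $r\ge2$ be arbitrary if $b=1$ and there
are no internal states. Let $\psi>0$ and $\delta\in(0,1)$ satisfy
\[
\eps:=\frac{(r^2\psi)^{1/3}+N^{-1/2}}{\sqrt\delta}\le\eps_0 .
\]
Then, for each connected graph on $N$ nodes, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\Delta_r(t)\le C\big(e^{-\lambda t/4}\Delta_r(0)+\eps\big)
\qquad\text{for all }t\ge0,
\end{equation}
simultaneously for all coupling functions, all performance functions of width
at most $\psi$, and all admissible initial values.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants with the stated dependence.

\emph{Step 1: the event.} Let $\xi_i^k=\theta_i^k-\bar\theta^k$. Number the
nodes as in Lemma~\ref{lem:avg} of Appendix~\ref{app:graph}, and apply that
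lemma for each $k$ with $\eta=K\eps$. It gives random variables $q_i^k$. By
Chebyshev's inequality, $|\sum_i\xi_i^k|\le\eta N$ for all $k$, except with
probability at most $K/(4N\eta^2)\le\delta/4$. The variable
$Q=\sum_k(\frac1N\sum_i(q_i^k)^r)^{1/r}$ satisfies
$(\E Q^2)^{1/2}\le r/(4\eps)$. Hence $Q\le r/(\eps\sqrt\delta)$, except with
probability at most $\delta/16$. From now on we work on the event where both
statements hold. There
\begin{equation}\label{eq:Q}
r\psi Q\le\eps^2 .
\end{equation}
Put $e_i=y_i-s$ and $\zeta_i^k=z_i^k-\hat z^k$. Consecutive nodes are at
distance at most three, so $|e_{i+1}-e_i|\le3\sqrt b\,\psi$ at all times.

\emph{Step 2: elimination of the internal states.} Along the chosen solution
of \eqref{eq:blend}, define
\begin{align*}
h_k(t,e,\zeta)={}&e^\top PF_k(t,s+e,\hat z^k+\zeta)\\
&+\zeta^\top P_k\big(Z_k(t,\hat z^k+\zeta,s+e)-Z_k(t,\hat z^k,s)\big)
+\tfrac\lambda2|\zeta|_{P_k}^2
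\end{align*}
and $g_k(t,e)=\sup_\zeta h_k(t,e,\zeta)$. Assumption~\ref{as:contr} with $e=0$
shows that each $Z_k$ contracts at rate $\lambda$ in the metric $P_k$. Therefore
$h_k(t,e,\zeta)-h_k(t,e,0)\le C|e||\zeta|-\frac\lambda2|\zeta|_{P_k}^2$, and
the supremum can be restricted to $|\zeta|\le C|e|$. With
Assumption~\ref{as:open} this gives
\begin{equation}\label{eq:g}
g_k(t,0)=0,\qquad |g_k(t,e)-g_k(t,e')|\le C(1+|e|+|e'|)|e-e'| .
\end{equation}
The variables $\zeta^k$ in Assumption~\ref{as:contr} can be chosen
independently of one another, so
\begin{equation}\label{eq:gmean}
\sum_k\bar\theta^kg_k(t,e)-e^\top P\dot s\le-\lambda|e|_P^2 .
\end{equation}

\emph{Step 3: the case $r=2$.} Let
$X^2=\frac1N\sum_i(|e_i|_P^2+\sum_k\theta_i^k|\zeta_i^k|_{P_k}^2)$ and
$\mathcal D=\frac1N\sum_{\{i,j\},p}\kappa_{ij}^p|\nu_{ij}^p|_{P^p}^2$. By
\eqref{eq:diss} and \eqref{eq:gmean},
\begin{align}
\frac12\frac{d}{dt}X^2+\mathcal D
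&=\frac1N\sum_i\Big[\sum_k\theta_i^k\big(h_k(t,e_i,\zeta_i^k)
-\tfrac\lambda2|\zeta_i^k|_{P_k}^2\big)-e_i^\top P\dot s\Big]\notag\\
&\le-\frac\lambda2X^2+\frac1N\sum_k\sum_i\xi_i^kg_k(t,e_i).\label{eq:X}
\end{align}
Apply Lemma~\ref{lem:avg} to $\phi_i=g_k(t,e_i)$. By \eqref{eq:g} and the
Cauchy--Schwarz inequality, the last term of \eqref{eq:X} is at most
$C\eps(X+X^2)+C\psi Q(1+X)$. For small $\eps_0$, \eqref{eq:Q} and Young's
inequality yield
\begin{equation}\label{eq:ode}
\frac{d}{dt}X^2\le-\frac\lambda2X^2+C\eps^2-2\mathcal D .
\end{equation}
Since $X$ and $\Delta_2$ are comparable, \eqref{eq:main} follows.

\emph{Step 4: the case $r>2$.} Now $b=1$ and there are no internal states. Let
$X^r=\frac1N\sum_i|e_i|_P^r$. The function $|y-s|_P^r$ is convex in $y$, so
\eqref{eq:diss} and \eqref{eq:gmean} give
\[
X^{r-1}\dot X\le-\lambda X^r
+\frac1N\sum_k\sum_i\xi_i^k\,|e_i|_P^{r-2}g_k(t,e_i).
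\]
On the ball $|e|_P\le R$, the function $|e|_P^{r-2}g_k(t,e)$ is bounded by
$C(R^{r-1}+R^r)$ and has Lipschitz constant at most $Cr(R^{r-2}+R^{r-1})$.
The numbers $R_i=\max\{|e_i|_P,|e_{i+1}|_P\}$ satisfy
$\frac1N\sum_iR_i^r\le2X^r$. By Lemma~\ref{lem:avg} and H\"older's inequality,
\[
X^{r-1}\dot X\le-\lambda X^r+C\eps(X^{r-1}+X^r)+Cr\psi Q(X^{r-2}+X^{r-1}).
\]
Divide by $X^{r-2}$ where $X>0$ and use \eqref{eq:Q}. This gives
\eqref{eq:ode} without the last term, and hence \eqref{eq:main}.
\end{proof}

The choice $r=\ln N$ gives a bound for every agent, because
$\max_i|y_i-s|\le N^{1/r}\Delta_r$.

\begin{corollary}[Largest error]\label{cor:max}
In the setting of Theorem~\ref{thm:rate}, let $b=1$ and $N\ge8$, and suppose
that there are no internal states. If
$\eps=\delta^{-1/2}\big((\psi\ln^2N)^{1/3}+N^{-1/2}\big)\le\eps_0$, then with
probability at least $1-\delta$,
\[
\limsup_{t\to\infty}\max_i|y_i(t)-s(t)|\le3C\eps .
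\]
\end{corollary}

\begin{remark}[Wide initial funnels]
A funnel usually starts wide and has width at most $\psi$ only after some time
$t_1$. The proof applies from $t_1$ on. Before that, \eqref{eq:g} and
\eqref{eq:X} give $\frac{d}{dt}X^2\le C(1+X^2)$. So the transient bound for
$\Delta_2$ is also independent of the network.
\end{remark}

\begin{remark}[Coupling effort]
Let all performance functions equal $\psi$, and let $N\ge2$ and $r=2$. By
\eqref{eq:ode}, the upper long-time average of $\mathcal D$ is at most
$C\eps^2$. Since $|\cE|\ge N/2$, the inequality in \eqref{eq:virial} bounds
the average of $|u_{ij}^p|$ over time and edges by
$\mu(\frac12)+C\eps^2/\psi$. This bound does not grow with $N$.
\end{remark}

\subsection{A necessary and sufficient condition}

Assumption~\ref{as:contr} asks for a Lyapunov function of a special shape,
whereas no such restriction is needed for a fixed graph \cite{edgewise}. We
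now show that a restriction of this kind is unavoidable, and identify it
exactly. No stability is assumed in this subsection.

\begin{assumption}[Invariant set]\label{as:inv}
There are no internal states, and the $F_k$ do not depend on $t$. There is a
product $D=D^1\times\dots\times D^b$ of nonempty compact convex sets
$D^p\subset\R^{m_p}$ that is forward invariant for
$\dot y=\sum_k\theta^kF_k(y)$, for every $\theta$ in the support of
$\theta_i$.
\end{assumption}

The blended dynamics is then $\dot s=\bar F(s):=\sum_k\bar\theta^kF_k(s)$. If
all outputs are in $D$, then $f_i$, $u_i$, and $\bar F(y_i)$ lie in the tangent
cone of $D$ at $y_i$. By Nagumo's theorem, $D$ is invariant for the blended
dynamics and $D^N$ is invariant for the coupled system.

Fix $\mu$. By a \emph{network} we now mean a connected graph, performance
functions, and admissible initial values in $D$, all chosen before the weights
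are drawn. For a continuous function $W:D\to\R$, let
\begin{gather*}
\langle W\rangle_T=\E\,\frac1{NT}\int_0^T\sum_iW(y_i(t))\,dt,\\
\Lambda(W)=\lim_{\eps\to0}\ \sup\big\{\langle W\rangle_T:\
\text{width}\le\eps,\ N\ge1/\eps,\ T\ge1/\eps\big\}.
\end{gather*}
Thus $\Lambda(W)$ is the best upper bound on the average of $W$ that narrow
funnels can guarantee, over long horizons, in a large network about which
nothing else is known.

Let $\cV$ be the cone of functions $V(y)=\sum_pV^p(y^p)$ with $V^p$ smooth and
convex on $\R^{m_p}$. Let $\Pi$ be the set of probability measures $\pi$ on
$D$ such that
\begin{equation}\label{eq:Pi}
\int\nabla V\cdot\bar F\,d\pi\ge0\qquad\text{for all }V\in\cV .
\end{equation}
It is nonempty, since it contains the invariant measures of the blended
dynamics in $D$.

\begin{theorem}[Worst-case emergent behavior]\label{thm:exact}
Under Assumptions \ref{as:open}--\ref{as:design} and \ref{as:inv}, for every
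continuous $W$,
\begin{equation}\label{eq:exact}
\Lambda(W)=\inf_{V\in\cV}\max_{y\in D}\big(W(y)+\nabla V(y)\cdot\bar F(y)\big)
=\max_{\pi\in\Pi}\int W\,d\pi .
\end{equation}
The value is the same if only graphs of maximum degree at most three are
allowed.
\end{theorem}

\begin{proof}
The maximum over $y$ equals the maximum of
$\int(W+\nabla V\cdot\bar F)\,d\pi$ over all probability measures on $D$.
These form a weakly compact convex set, and the integral is continuous and
affine in each of $\pi$ and $V$. By the minimax theorem \cite{sion}, the
infimum and the maximum can be interchanged. Since $\cV$ is a cone, the
infimum over $V$ is $\int W\,d\pi$ for $\pi\in\Pi$ and $-\infty$ otherwise.
This proves the second equality.

Next fix $V\in\cV$, and let $w=\max_D(W+\nabla V\cdot\bar F)$. For a network of
width at most $\psi$, \eqref{eq:diss} gives, with
$\xi_i^k=\theta_i^k-\bar\theta^k$,
\[
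\frac1N\sum_iW(y_i)+\frac{d}{dt}\frac1N\sum_iV(y_i)
\le w+\frac1N\sum_k\sum_i\xi_i^k\,(\nabla V\cdot F_k)(y_i).
\]
The functions $\nabla V\cdot F_k$ are bounded and Lipschitz on $D$. Apply
Lemma~\ref{lem:avg} with $\eta=\psi^{1/2}+N^{-1/4}$. For each $k$, its
condition fails with probability at most $1/(4N\eta^2)\le N^{-1/2}$. Hence the
last term has expectation at most $C_V(\eta+\psi/\eta+N^{-1/2})$, with $C_V$
independent of the network. Integrating over $[0,T]$ and enlarging $C_V$,
\[
\langle W\rangle_T\le w+C_V\big(T^{-1}+\psi^{1/2}+N^{-1/4}\big).
\]
Thus $\Lambda(W)\le w$.

It remains to show $\Lambda(W)\ge\int W\,d\pi$ for every $\pi\in\Pi$. This is
done in Appendix~\ref{app:lower}, with graphs of maximum degree at most three.
\end{proof}

If $V$ ranges over all smooth functions, the middle expression in
\eqref{eq:exact} becomes the largest long-time average of $W$ along solutions
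of the blended dynamics \cite{tobasco}. The restriction to $\cV$ is therefore
the whole cost of not knowing the network.

Call a nonempty closed set $A\subset D$ \emph{scale-free attractive} if
$\Lambda(\dist(\cdot,A))=0$. This is a weak requirement. It follows from any
estimate
\begin{equation}\label{eq:wish}
\E\,\frac1N\sum_i\dist(y_i(t),A)\le\beta(t)+\gamma(\psi+1/N)
\end{equation}
valid for all networks of width at most $\psi$, where $\beta(t)\to0$ as
$t\to\infty$ and $\gamma(x)\to0$ as $x\to0$.

\begin{corollary}[Convex Lyapunov criterion]\label{cor:iff}
Under the assumptions of Theorem~\ref{thm:exact}, $A$ is scale-free attractive
if, and only if, for every $\eps>0$ there is $V\in\cV$ with
\[
\nabla V(y)\cdot\bar F(y)\le\eps-\dist(y,A)\qquad\text{for all }y\in D .
\]
This holds in particular if some $V\in\cV$ satisfies
$\nabla V\cdot\bar F\le0$ on $D$, with strict inequality outside $A$.
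\end{corollary}

\begin{proof}
Take $W=\dist(\cdot,A)$ in \eqref{eq:exact}. Under the last condition,
\eqref{eq:Pi} forces every $\pi\in\Pi$ to be supported in $A$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Bounded gains are not enough}

Consider scalar agents $\dot y_i=a_iy_i+u_i$, where $a_i$ is $1$ or $-3$ with
equal probability. The expected blended dynamics is $\dot s=-s$, so
Theorem~\ref{thm:rate} applies.

\begin{proposition}[Divergence under bounded gains]
Fix $\bar\kappa>0$, place these agents on a path, and let $y_i(0)=1$ for all
$i$. With probability tending to one as $N\to\infty$, every coupling
$u_i=\sum_{j\in\cN_i}\kappa_{ij}(t)(y_j-y_i)$ with measurable gains
$0\le\kappa_{ij}=\kappa_{ji}\le\bar\kappa$ gives
$\sum_i|y_i(t)|^2\to\infty$ as $t\to\infty$.
\end{proposition}

\begin{proof}
The system is cooperative, so the outputs stay positive. Fix an integer
$\ell>2\bar\kappa$. With probability tending to one, there is a set $I$ of
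$\ell$ consecutive agents with $a_i=1$. In the derivative of
$\sum_{i\in I}\ln y_i$, an edge inside $I$ contributes
$\kappa_{ij}(y_j/y_i+y_i/y_j-2)\ge0$. Each of the at most two edges leaving $I$
contributes at least $-\bar\kappa$. So the derivative is at least
$\ell-2\bar\kappa>0$.
\end{proof}

The gains may come from any nonlinear or adaptive rule. A rare group of
unstable agents escapes because only a bounded gain ties it to the rest. Under
funnel coupling, the group cannot move far without taking along a much larger
neighborhood, which is stable on average.

\subsection{Sharpness of the error bound}

Consider $\dot y_i=\xi_i-y_i+u_i$ on a path, where $\xi_i=\pm\frac12$ with
equal probability, and let all performance functions equal $\psi$. We compare
with $s\equiv0$. The network is the gradient flow of $NH$, where
\[
H(y)=\frac1N\sum_i\big(\tfrac12y_i^2-\xi_iy_i\big)
+\frac\psi N\sum_{i<N}\Phi\big(|y_{i+1}-y_i|/\psi\big).
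\]
This function is strongly convex and blows up at the funnel boundary, so all
solutions converge to its minimizer $y^*$. Let $\Delta_2^*$ be the root mean
square of $y^*$. The means of $y^*$ and $\xi$ agree, so the term $N^{-1/2}$ in
Theorem~\ref{thm:rate} is needed. The next result concerns the other term, and
shows that the largest error cannot be made small independently of $N$.

\begin{proposition}[Lower bounds]\label{prop:sharp}
(a) There are $c,\psi_0>0$ such that, for each $\psi\le\psi_0$ and all large
$N$, we have $\Delta_2^*\ge c\psi^{1/3}$ with probability at least $1/2$.
(b) For each $\psi>0$, the probability that $\max_iy_i^*>1/4$ tends to one as
$N\to\infty$.
\end{proposition}

\begin{proof}
(a) Cut the path into segments of $\ell=\lceil\psi^{-2/3}\rceil\ge2$ nodes. On
each segment let $w_j=\min\{j,\ell-j\}$, $j=1,\dots,\ell$, and take
$y_j=\pm\gamma\psi w_j$ with the sign of $\sum_j\xi_jw_j$, where
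$\gamma\in(0,1)$. Set $y=0$ on leftover nodes. By Khintchine's inequality,
$\E|\sum_j\xi_jw_j|\ge c_0\ell^{3/2}$ for an absolute $c_0>0$. By the law of
large numbers, as $N\to\infty$,
\[
H(y)\le\tfrac12\gamma^2\psi^2\ell^2-c_0\gamma\psi\ell^{1/2}+\psi\Phi(\gamma)+o(1)
\]
in probability. Choose $\gamma$ small and then $\psi_0$ small. For some
$c_1>0$ independent of $\psi$, we get $H(y^*)\le-2c_1\psi^{2/3}$ with
probability tending to one.

Now apply Lemma~\ref{lem:avg} with $\eta=3\psi^{1/3}/c_1$. With probability at
least $3/4-o(1)$, its condition holds and $\frac1N\sum_iq_i\le1/\eta$. Then
\[
H(y^*)\ge-\frac1N\sum_i\xi_iy_i^*\ge-\eta\Delta_2^*-3\psi/\eta
=-\eta\Delta_2^*-c_1\psi^{2/3}.
\]
Together the two bounds give $\Delta_2^*\ge c_1^2\psi^{1/3}/3$.

(b) The equilibrium equation at an extreme output shows that
$|y_i^*|\le1/2$. With $v_i=u_{i,i+1}$, it reads $v_i-v_{i-1}=y_i^*-\xi_i$.
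Consider a run of nodes on which $\xi_i=1/2$ and $y_i^*\le1/4$. There $v_i$
falls by at least $1/4$ per step, so $|v_i|<1$ on at most eight edges. Before
these edges $y^*$ rises, and after them it falls, by at least
$\psi\mu^{-1}(1)$ per step. The run therefore has at most
$9+2/(\psi\mu^{-1}(1))$ nodes. Longer runs with $\xi_i=1/2$ occur with
probability tending to one.
\end{proof}

\begin{remark}[Mixing is needed]
Suppose instead that $\xi_i=1/2$ on the first half of the path and $-1/2$ on
the second. By the proof of (b), every stretch of $C/\psi$ nodes in the first
half contains an output above $1/4$. All outputs within $1/(8\psi)$ steps of
it exceed $1/8$. So, for small $\psi$ and large $N$, $\Delta_2^*$ is bounded
below by a positive constant independent of $\psi$.
\end{remark}

\subsection{The role of convexity}

In the following examples all agents are identical and $m=2$. The values of
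the vector field outside $D$ play no role.

First consider the FitzHugh--Nagumo type system
\[
\bar F(v,w)=(v-v^3-3w,\ 2v-2w),
\]
for which $D=[-2,2]^2$ is invariant. The convex function
$V=\frac12(3v^2-4vw+4w^2)$ satisfies
\[
\nabla V\cdot\bar F=-(1+3v^2)v^2+(1+2v^2)vw-2w^2 .
\]
This is negative on $D\setminus\{0\}$, because $(1+2x)^2<8(1+3x)$ for
$0\le x\le4$. So the origin attracts all of $D$ under the blended dynamics,
and for $b=1$ it is scale-free attractive. For componentwise funnels ($b=2$),
let $\pi$ put mass $1/2$ on each of $(\pm1,0)$. Since
$\bar F(\pm1,0)=(0,\pm2)$, the integral in \eqref{eq:Pi} vanishes for all
$V\in\cV$. Hence $\Lambda(|\cdot|)\ge1$, and no estimate \eqref{eq:wish} holds
for $A=\{0\}$.

A single block does not remove the restriction. Conjugate $\dot y=-y$ by a
diffeomorphism that is supported near two points $\pm a\ne0$ and is a half
turn in a smaller neighborhood of each. The origin stays globally
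exponentially stable, a large disc is invariant, and $\bar F(\pm a)=\pm a$.
Since $(\nabla V(a)-\nabla V(-a))\cdot a\ge0$ for convex $V$, the uniform
measure on $\{\pm a\}$ lies in $\Pi$. So the origin is not scale-free
attractive.

Finally, take the oscillator $\bar F(y)=(1-|y|^2)y+\Omega y$, where
$\Omega\ne0$ is skew-symmetric, with $b=1$ and $D$ the unit disc. For the
uniform measure on a centered circle of any radius in $[0,1]$, the rotation
contributes zero to \eqref{eq:Pi}, and the radial part contributes a
nonnegative amount. Large networks with arbitrarily narrow funnels can
therefore keep most agents near any amplitude in $[0,1]$, on average over
arbitrarily long horizons, although the limit cycle has amplitude one.

\section{Conclusion}\label{sec:con}

For independently drawn agents and block-diagonally contractive blended
dynamics, the width of an edge-wise funnel can be chosen from the desired mean
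square accuracy and confidence level, with no knowledge of the graph and no
upper bound on its size. For time-invariant agents without internal dynamics
on a compact convex set, convex Lyapunov functions characterize what can be
guaranteed on average in this way. Two questions remain. With internal
dynamics we have only a sufficient condition. Also, the worst-case networks in
Theorem~\ref{thm:exact} use performance functions that vary with the edge and
with time, and we do not know the corresponding formula when all edges share
one constant funnel.

\appendix

\section{A graph theoretical averaging lemma}\label{app:graph}

By Sekanina's theorem \cite{sekanina}, the nodes of a finite connected graph
can be ordered cyclically so that consecutive nodes are at distance at most
three. Number the nodes in such an order, with indices taken modulo $N$. The
numbering depends only on the graph.

\begin{lemma}\label{lem:avg}
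Let $\xi_1,\dots,\xi_N$ be independent with mean zero, each taking values in
an interval of length one, and let $\eta>0$. There are random variables
$q_i\ge0$ with $(\E q_i^r)^{1/r}\le r/(4\eta)$ for all $r\ge1$ such that,
whenever $|\sum_i\xi_i|\le\eta N$,
\[
\sum_i\xi_i\phi_i\le\eta\sum_i|\phi_i|+\sum_iq_i|\phi_{i+1}-\phi_i|
\qquad\text{for all }\phi\in\R^N .
\]
\end{lemma}

The inequality holds for all $\phi$ at once, so $\phi$ may depend on $\xi$.

\begin{proof}
Define
\[
q_i^\pm=\max_{0\le\ell\le N}\ \sum_{j=i-\ell+1}^{i}(\pm\xi_j-\eta),
\qquad q_i=q_i^++q_i^- .
\]
By Hoeffding's lemma, $\E\exp(8\eta(\pm\xi_j-\eta))\le1$. Each sum involves
distinct variables, so the maximal inequality for nonnegative supermartingales
gives $\mathbb P(q_i^\pm\ge x)\le e^{-8\eta x}$. Hence
$(\E(q_i^\pm)^r)^{1/r}\le\Gamma(r+1)^{1/r}/(8\eta)\le r/(8\eta)$.

If $|\sum_i\xi_i|\le\eta N$, the sum with $\ell=N$ is nonpositive, so each
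maximum is attained at some $\ell<N$. Extending a maximizing sum for $i-1$ by
one term shows that $q_i^\pm-q_{i-1}^\pm\ge\pm\xi_i-\eta$. Multiply by
$\phi_i^\pm=\max\{\pm\phi_i,0\}$ and sum by parts around the cycle:
\[
\sum_i(\pm\xi_i-\eta)\phi_i^\pm
\le\sum_iq_i^\pm(\phi_i^\pm-\phi_{i+1}^\pm)
\le\sum_iq_i^\pm|\phi_{i+1}-\phi_i| .
\]
Adding the two inequalities proves the claim.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:exact}}\label{app:lower}

We first show that a measure $\pi\in\Pi$ can be held nearly fixed by
alternating the blended flow with pairwise averaging. We then build a funnel
coupled network that performs this averaging.

For $a=(a_1,\dots,a_n)\in(\R^m)^n$, let
$\|a\|=\frac1n\sum_{\alpha,p}|a_\alpha^p|$, and let $\bar F(a)$ be defined
entrywise. The \emph{exchange} $(\alpha,\beta,p)$, with $\alpha\ne\beta$,
replaces both $a_\alpha^p$ and $a_\beta^p$ by their mean. Exchanges are
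linear, do not increase $\|\cdot\|$, and preserve $D^n$.

\begin{lemma}\label{lem:cloud}
Let $\pi\in\Pi$ and $h>0$. There are $n$, $a\in D^n$, and a finite composition
$S$ of exchanges such that
\[
\frac1n\sum_\alpha W(a_\alpha)\ge\int W\,d\pi-h,\qquad
\|S(a+h\bar F(a))-a\|\le h^2 .
\]
\end{lemma}

\begin{proof}
We work first with bounded functions in $L^1([0,1);\R^d)$. A \emph{mixing}
takes two distinct dyadic intervals of equal length, identifies them by
translation, and replaces the values on both by their pointwise mean. Write
$f\rightsquigarrow g$ if $g$ is an $L^1$ limit of functions obtained from $f$
by finitely many mixings. Mixings are nonexpansive, so this relation is
transitive and closed under $L^1$ limits in both arguments.

\emph{Claim 1: if $f$ and $g$ have the same law, then $f\rightsquigarrow g$.}
Approximate both by step functions on a common fine dyadic partition. Their
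laws are close in the Wasserstein distance $W_1$, and an optimal coupling is a
permutation of the steps. By closedness and transitivity, it suffices to
interchange the values on two steps. Mixings commute with affine maps, so we
may take these values to be $1$ and $0$.

Cut each of the two steps into $R$ equal pieces, where $R$ is a power of two.
For $i=1,\dots,R$ in turn, mix piece $i$ of the first step with pieces
$j=1,\dots,R$ of the second, in this order. The common value $x_{ij}$ after
each mixing satisfies
\[
x_{ij}=\tfrac12(x_{i,j-1}+x_{i-1,j}),\qquad x_{i0}=1,\qquad x_{0j}=0 .
\]
So $x_{ij}$ is the probability that a fair coin shows $j$ heads before $i$
tails. The final values are $x_{iR}$ on the first step and $x_{Rj}$ on the
second. By the law of large numbers, $x_{iR}\to0$ and $x_{Rj}\to1$ as
$R\to\infty$, uniformly for $i,j\le(1-\gamma)R$, for each $\gamma>0$. This
proves the claim.

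\emph{Claim 2: if $\int V(g)\le\int V(f)$ for all convex $V$, then
$f\rightsquigarrow g$.} By Strassen's theorem \cite{strassen}, this hypothesis
gives a Markov kernel $\mathsf k$ such that $\mathsf k(g(\omega),\cdot)$ has
mean $g(\omega)$ for almost every $\omega$, and
$\int_0^1\mathsf k(g(\omega),\cdot)\,d\omega$ is the law of $f$. Fix a dyadic
partition. On each of its intervals $I$, choose $\tilde f$ with law
$|I|^{-1}\int_I\mathsf k(g(\omega),\cdot)\,d\omega$. Then $\tilde f$ has the
law of $f$, so $f\rightsquigarrow\tilde f$ by Claim~1. Moreover, $\tilde f$
and $g$ have the same mean on each $I$.

Now mix the two halves of $I$, then the two halves of each half, and so on.
This drives any function to its mean on $I$: in finitely many steps for a
dyadic step function, and in $L^1$ in general by density. Hence $f$ leads to
the function that equals the mean of $g$ on each $I$. Refining the partition
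proves the claim.

Choose $Y:[0,1)\to D$ with law $\pi$, and let $\tilde Y=Y+h\bar F(Y)$. For a
smooth convex function $V^p$ of block $p$, convexity and \eqref{eq:Pi} give
\[
\int V^p(\tilde Y^p)\ge\int V^p(Y^p)+h\int\nabla V^p(Y^p)\cdot\bar F^p(Y)
\ge\int V^p(Y^p).
\]
By mollification the outer inequality holds for all convex $V^p$. So
$\tilde Y^p\rightsquigarrow Y^p$ for each $p$. There is therefore a finite
composition $S$ of mixings, each acting on one block, with
$\sum_p\int|(S\tilde Y)^p-Y^p|<h^2$. Replace $Y$ by its means on a
sufficiently fine dyadic partition. These means lie in $D$, the strict
inequality persists, and $\int W(Y)$ changes by less than $h$. On such step
functions each mixing in $S$ is a composition of exchanges.
\end{proof}

Given $a\in D^n$, a composition $S$ of $L$ exchanges, and $h>0$, define the
\emph{ideal trajectory} $x(t)\in D^n$ as follows. It starts at $a$, each entry
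follows $\dot x_\alpha=\bar F(x_\alpha)$, and $x$ is replaced by $Sx$ at the
times $h,2h,\dots$

\begin{lemma}\label{lem:real}
Let $T$ be a positive multiple of $h$, and let $\psi>0$. There are arbitrarily
large networks, of width at most $\psi$ and maximum degree at most three, for
which $\langle W\rangle_T$ is arbitrarily close to
$\frac1{nT}\int_0^T\sum_\alpha W(x_\alpha(t))\,dt$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix an integer
$\ell\ge\max\{2,4\operatorname{diam}(D)/\psi\}$. Let
$0<\sigma\le\min\{1,\psi/4\}$ with $L\sigma<h$, and let $M\ge n$. For each
$\alpha$, take a \emph{cluster}: a path of $M$ nodes with constant performance
functions $\sigma/M$ and initial outputs $a_\alpha$. Join each pair of
clusters by a \emph{tether}, a path with $\ell$ edges, using no cluster node
twice. The initial outputs on a tether interpolate linearly between its ends.

The performance functions on a tether equal $\psi$, and we then call it
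\emph{slack}, with the following exceptions. Divide the last $L\sigma$ time
units before each of $h,2h,\dots,T$ into $L$ windows of length $\sigma$, one
for each exchange of $S$, in order. In the window for $(\alpha,\beta,p)$, the
performance functions of block $p$ on the tether between $\alpha$ and $\beta$
decrease smoothly to $\sigma/\ell$ at the midpoint, and then return to $\psi$.
The initial values are admissible, and Lemma~\ref{lem:funnel} applies.

Let $s_\alpha$ be the mean output of cluster $\alpha$. In each block, all
outputs of the cluster are within $\sigma$ of it. Couplings inside the cluster
cancel, so
\begin{equation}\label{eq:cluster}
M\dot s_\alpha=\sum_{i\in\text{cluster }\alpha}f_i(y_i)
+\sum_{\text{tether edges at }\alpha}u_{ij}.
\end{equation}
Below, constants do not depend on $M$ or on the weights. Only those written
$C_\sigma$ depend on $\sigma$.

\emph{Step 1: the cluster means have bounded variation.} All outputs stay in
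$D$, and $N\le CM$. Integrating \eqref{eq:virial} gives
$\int_0^T\sum|\nu_{ij}^p||u_{ij}^p|\le CM$. On a tether
$\psi_{ij}^p\ge\sigma/\ell$, so $\int_0^T|u_{ij}^p|\le C_\sigma M$ there. By
\eqref{eq:cluster}, $\int_0^T|\dot s_\alpha|\le C_\sigma$.

\emph{Step 2: slack tethers have little effect.} Consider one block of the
tether between $\alpha$ and $\beta$, on a time interval where it is slack. Omit
the block index, and number the nodes $0,\dots,\ell$. Put $\nu_j=y_{j+1}-y_j$,
$v_j=u_{j,j+1}$, $w_0=w_\ell=0$, and
\[
w_j=y_j-(1-j/\ell)s_\alpha-(j/\ell)s_\beta,\qquad0<j<\ell .
\]
Then $|w_{j+1}-w_j-\nu_j|\le\operatorname{diam}(D)/\ell+\sigma\le\psi/2$.
Since either $|\nu_j|\ge3\psi/4$ or $|v_j|\le\mu(3/4)$,
\[
v_j\cdot(w_{j+1}-w_j)\ge|v_j|(|\nu_j|-\psi/2)\ge\tfrac\psi4|v_j|-C .
\]
The interior nodes satisfy $\dot y_j=f_j+v_j-v_{j-1}$, so summation by parts
gives
\[
\frac{d}{dt}\sum_j\frac{|w_j|^2}2
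\le C(1+|\dot s_\alpha|+|\dot s_\beta|)-\frac\psi4\sum_j|v_j| .
\]
The $w_j$ are bounded, and there are at most $LT/h+1$ maximal slack intervals
in $[0,T]$. By Step~1, the integral of $|v_j|$ over all slack times is at most
$C_\sigma$. By \eqref{eq:cluster}, slack tethers thus move each cluster mean by
at most $C_\sigma/M$ in total.

\emph{Step 3: each window performs its exchange.} Consider a window for
$(\alpha,\beta,p)$. By Step~2, all blocks of cluster means other than
$s_\alpha^p$ and $s_\beta^p$ change by at most $C\sigma+C_\sigma/M$. Let $I$
consist of the clusters $\alpha$, $\beta$ and their tether, and let $c$ be the
value of $(s_\alpha^p+s_\beta^p)/2$ at the start of the window. Couplings
inside $I$ cancel in $\sum_{i\in I}y_i^p$, all edges leaving $I$ are slack, and
the tether has a fixed number of nodes. So $(s_\alpha^p+s_\beta^p)/2$ stays
within $C\sigma+C_\sigma/M$ of $c$.

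At the midpoint, the funnels force all $y_i^p$ with $i\in I$ to be within
$3\sigma$ of one another, and hence within $C\sigma+C_\sigma/M$ of $c$. In the
rest of the window, couplings inside $I$ do not increase
$\sum_{i\in I}|y_i^p-c|^2$, as in \eqref{eq:diss}. The terms $f_i$ increase it
by at most $CM\sigma$, and the slack tethers by at most $C_\sigma$. At the end
of the window, $s_\alpha^p$ and $s_\beta^p$ are therefore within
$C\sqrt\sigma+C_\sigma/\sqrt M$ of $c$.

\emph{Step 4: passage to the limit.} Let
\[
\rho_M=\max_\alpha\max_{y\in D}
\Big|\frac1M\sum_{i\in\text{cluster }\alpha}f_i(y)-\bar F(y)\Big| .
\]
The law of large numbers for the weights gives $\E\rho_M\to0$. Outside the
windows, \eqref{eq:cluster} and Step~2 show that
$\dot s_\alpha-\bar F(s_\alpha)$ has $L^1$ norm at most
$C(\sigma+\rho_M)+C_\sigma/M$. The number of windows is fixed. Step~3 and
Gronwall's inequality thus give, at all times in $[0,T]$ outside the windows,
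\[
\|(s_\alpha(t))_\alpha-x(t)\|\le C(\sqrt\sigma+\rho_M)+C_\sigma/\sqrt M .
\]
The windows take a fraction $L\sigma/h$ of the time, and the tethers contain a
fraction at most $C/M$ of the nodes. Since $W$ is uniformly continuous, the
lemma follows by letting first $M\to\infty$ and then $\sigma\to0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:exact}]
Fix $\pi\in\Pi$, $T>0$, and $\psi>0$. Let $h=T/J$ for a large integer $J$, and
take $a$ and $S$ from Lemma~\ref{lem:cloud}. Over time $h$, the blended flow
has Lipschitz constant at most $e^{ch}$ and differs from the Euler step by at
most $ch^2$, where $c$ depends only on $\bar F$, $D$, and $b$. Since $S$ is
nonexpansive, the numbers $d_j=\|x(jh)-a\|$, taken after the jumps, satisfy
\[
d_0=0,\qquad d_{j+1}\le e^{ch}d_j+(c+1)h^2 .
\]
Hence $\sup_{t\le T}\|x(t)-a\|\le C_Th$, with $C_T$ independent of $n$, $a$,
$S$, and $h$. By uniform continuity of $W$, the average of $W$ along the ideal
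trajectory is at least $\int W\,d\pi-o(1)$ as $J\to\infty$.
Lemma~\ref{lem:real} gives arbitrarily large networks of width at most $\psi$
with nearly the same average. As $T$ and $\psi$ were arbitrary,
$\Lambda(W)\ge\int W\,d\pi$.
\end{proof}

\end{document}
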